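\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{defi}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Var}{Var}

\title[The optimal oracle constant in logistic regression]{The optimal constant in oracle inequalities for logistic regression with bounded log-odds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how well the best of a collection of estimators, all computed on the same sample, can be mimicked in fixed design logistic regression with log-odds bounded by a known constant. For regular losses of quadratic type, we characterize the achievable oracle inequalities in expectation by a condition on a single Bernoulli observation. The optimal leading constant always exceeds one, and we compute it for the Kullback-Leibler and quadratic losses. It is attained, up to a factor $1+\delta$, by an explicit aggregation procedure which evaluates each estimator $O(n)$ times. For $M\geq2$ bounded maximum likelihood estimators with convex constraints and penalties, the remainder is of order $(\log M)/n$, whatever their dimensions. For arbitrary estimators it is of order $(\log M)/n^{1/3}$, or $(\log M)/n$ if their risks are measured through an exponential moment.
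\end{abstract}

\maketitle

\noindent{\bf AMS 2020 MSC}: Primary 62J12, 62G08, Secondary 62C20, 62G05.

\section{Introduction}

Let $(Y_1,x_1),\dots,(Y_n,x_n)$ follow the nonparametric logistic model: the points $x_i$ are deterministic and distinct, the labels $Y_i\in\{0,1\}$ are independent, and
\begin{equation}\label{model}
\E(Y_i)=\pi_{f_0}(x_i)=\frac{\exp f_0(x_i)}{1+\exp f_0(x_i)}.
\end{equation}
We assume throughout that $\|f_0\|_\infty=\max_i|f_0(x_i)|$ is at most a known constant $c_1$.

Many estimators $\hat f_m$ of $f_0$ are usually available, such as fits on subsets of variables, regressograms, or Lasso fits with various tuning parameters. One would like to do as well as the best of them. Kwemou, Taupin and Tocquet (2015) formulate this goal as the inequality
\begin{equation}\label{goal}
\K(f_0,\tilde f)\leq C_n\inf_{m\in\M}\K(f_0,\hat f_m)+R_n,
\end{equation}
where $\K$ is the normalized Kullback-Leibler divergence. They ask for a constant $C_n$ near one and for a remainder $R_n$ of smaller order than the loss of the oracle. In this paper we determine the best constant that can be guaranteed in \eqref{goal}, in expectation, when $\tilde f$ may be any estimator.

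The existing results for logistic regression do not have the losses of the $\hat f_m$ on their right-hand side. Following Birg\'e and Massart (2001), they replace each loss by a bias term plus a multiple of a dimension. This is the case in Kwemou \textit{et al.} (2015), in Abramovich and Grinshtein (2016) and, without any boundedness assumption, in Chen (2022). Baraud (2011) and, for Gaussian noise, Baraud \textit{et al.} (2014) allow arbitrary estimators, but pay for the dimension of spaces which approximate them. Rigollet (2012) obtains the constant one for the aggregation of deterministic functions.

More is known in Gaussian regression. There the constant one is achievable for projection estimators (Leung and Barron, 2006) and for affine estimators (Dalalyan and Salmon, 2012; Bellec, 2018; see also Peng, 2026). Bellec and Zhang (2021) treat Lipschitz estimators. These works rely on unbiased risk estimation. For binary labels, the corresponding covariance penalty (Efron, 2004) involves the unknown variances. A Bernoulli variable also cannot be split into two independent informative parts (Dharamshi \textit{et al.}, 2025), although dependent splits exist (Leiner \textit{et al.}, 2021). We show that this difference between the two models has a cost, and we compute it.

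First, we consider arbitrary estimators and two regular losses (Definition \ref{regular}), one for each side of the oracle inequality. We prove that the inequality is achievable for all finite collections, up to a factor $1+\delta$ and a vanishing remainder, if and only if the two losses satisfy a condition involving one Bernoulli observation. With the same loss on both sides, the constant one is never achievable. Put $\rho_c=1/(1+e^{c})$ and let $H$ be the binary entropy. Over $\{\|f_0\|_\infty\leq c\}$, the optimal constant is $\cosh^2(c/2)$ for the quadratic loss on probabilities, and
\begin{equation}\label{CK}
C_\K(c)=\frac{\log 2-H(\rho_c)}{H\big(2\rho_c(1-\rho_c)\big)-H(\rho_c)},\qquad C_\K(0)=1,
\end{equation}
for the Kullback-Leibler loss. For $\rho_c=0.25$, $0.1$ and $0.01$, $C_\K(c)$ is about $1.32$, $2.52$ and $15.4$. As $c\to\infty$ it is equivalent to $(\log2)e^c/c$. In particular, \eqref{goal} cannot hold for general collections with a constant free of $\|f_0\|_\infty$.

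Second, we consider maximum likelihood estimators with convex constraints and convex penalties, bounded by $c_1$. For a countable collection and weights with $\sum_me^{-\Delta_m}\leq1$, we obtain
$$
\E\K(f_0,\tilde f)\leq(1+\delta)\,C_\K(\|f_0\|_\infty)\;\E\inf_{m\in\M}\Big\{\K(f_0,\hat f_m)+\kappa(c_1,\delta)\frac{1+\Delta_m}{n}\Big\}.
$$
No dimension appears in this bound. The constant is already optimal for two of the estimators studied by Kwemou \textit{et al.} (2015). It can be lowered to $1+\delta$ at the price of a term involving the fourth powers of the errors.

The procedure combines the estimators and does not select one of them. It uses them as black boxes, and draws on several known ideas. Held-out labels are repeatedly simulated from the current fit, as in the stochastic EM algorithm of Celeux and Diebolt (1985). Simulated labels are then hidden among true ones, as in the sample amplification of Axelrod \textit{et al.} (2020). Each estimator is evaluated with both values of a label, as in Mourtada and Ga\"iffas (2022). The resulting predictions are combined by the defensive forecasting of Vovk \textit{et al.} (2005). The lower bound uses the fact that a mixture of Bernoulli laws reveals only its mean; see Robbins (1956) and Barber (2020). An optimal constant larger than one is also known for deterministic candidates in total variation (Bousquet \textit{et al.}, 2019). For the Kullback-Leibler loss considered here, the constant exceeds one only because the candidates depend on the data.

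Section \ref{S2} introduces the losses and the condition which compares them. Section \ref{S3} describes the procedure and treats general collections. Section \ref{S4} deals with penalized maximum likelihood estimators. The proofs are given in Sections \ref{S5} and \ref{S6}.

\section{Model and framework}\label{S2}

We work in Model \eqref{model} and identify a function with the vector of its values at the design points. The following assumption is in force in the whole paper:
\begin{equation}\tag{$\mathbf{A_1}$}\label{A1}
\|f_0\|_\infty\leq c_1,\quad\mbox{where $c_1>0$ is known.}
\end{equation}
Set
$$\rho=\frac1{1+e^{c_1}},\qquad I=[\rho,1-\rho],\qquad \U=\rho(1-\rho),\qquad \pi_i=\pi_{f_0}(x_i).$$
Assumption \eqref{A1} says that $\pi\in I^n$. We write $\PP$ and $\E$ for the law of the sample and of any auxiliary randomization. Let
$$k(p,a)=p\log\frac pa+(1-p)\log\frac{1-p}{1-a},\qquad \K(f_0,f)=\frac1n\sum_{i=1}^nk(\pi_i,\pi_f(x_i)).$$

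A collection of estimators is a finite or countable family of maps $\hat\pi_m:\{0,1\}^n\to I^n$, $m\in\M$, which can be evaluated at any vector of labels. The corresponding log-odds are denoted by $\hat f_m$. The collection comes with weights $\Delta_m$ such that
\begin{equation}\label{kraft}
\sum_{m\in\M}e^{-\Delta_m}\leq1 .
\end{equation}
The final estimator $\tilde\pi$, with log-odds $\tilde f$, takes its values in $I^n$ and may be randomized.

\begin{defi}\label{regular}
A continuous function $\ell:I^2\to[0,\infty)$ is a regular loss with constant $L\geq1$ if, for all $p,a,a'\in I$,
$$\ell(p,p)=0,\qquad \ell(p,a)\geq\frac{(p-a)^2}{L},\qquad \big|\sqrt{\ell(p,a)}-\sqrt{\ell(p,a')}\big|\leq\sqrt L\,|a-a'| .$$
\end{defi}

Such a loss satisfies $\ell(p,a)\leq L(p-a)^2\leq L$. Examples are $k$, the squared Hellinger distance, and the squared errors on probabilities and on log-odds. For these four losses, truncating an estimator to $I$ reduces the loss, so that nothing is lost by requiring values in $I^n$.

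We put $\ell_n(\pi,\hat\pi)=n^{-1}\sum_i\ell(\pi_i,\hat\pi_i)$ and define, for $\lambda>0$,
$$R_\ell(\hat\pi)=\E\,\ell_n(\pi,\hat\pi),\qquad R^\lambda_\ell(\hat\pi)=\frac1{\lambda n}\log\E\exp\big(\lambda n\,\ell_n(\pi,\hat\pi)\big).$$
The exponential risk $R_\ell^\lambda$ is nondecreasing in $\lambda$ and tends to $R_\ell$ as $\lambda\to0$. It is controlled by the usual deviation bounds: if $\PP(\ell_n(\pi,\hat\pi)>r+A\xi/n)\leq e^{-\xi}$ for all $\xi>0$, then $R_\ell^{\lambda}(\hat\pi)\leq r+2A/n$ for $\lambda=1/(2A)$.

We want to know for which pairs $(\ell,\ell')$ the risk $R_\ell(\tilde\pi)$ can be made almost as small as $\inf_mR_{\ell'}(\hat\pi_m)$. The choice $\ell'=C\ell$ corresponds to a leading constant $C$. The answer is given by the following relation.

\begin{defi}\label{order}
We write $\ell\preceq\ell'$ if
\begin{equation}\label{cond}
\E\,\ell(P,\E P)\leq\E\,\ell'(P,a_B)
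\end{equation}
for every random variable $P$ with values in $I$ and all $a_0,a_1\in I$, where, given $P$, the variable $B$ is Bernoulli with mean $P$.
\end{defi}

In words, the prior mean, judged with $\ell$, must do as well as any rule which sees one label and is judged with $\ell'$.

\section{Oracle inequalities for general collections of estimators}\label{S3}

\subsection{The estimation procedure}\label{procedure}
For $a=(a_0,a_1)\in I^2$ and $p,z\in I$, let
$$\bar\ell'(p,a)=(1-p)\ell'(p,a_0)+p\,\ell'(p,a_1),\qquad d(z,a)=\max(|a_0-z|,|a_1-z|).$$
The procedure uses the following dual form of \eqref{cond}. The function $w$ is given explicitly in \eqref{defw}.

\begin{lem}\label{dual}
Let $\ell$ and $\ell'$ be regular losses with constant $L$.
\begin{enumerate}
\item[(i)] If $\ell\preceq\ell'$, then $\ell\leq\ell'$ on $I^2$.
\item[(ii)] Assume that $\ell\leq\ell'$ on $I^2$ and that \eqref{cond} holds whenever $P$ takes its values in a given closed interval $J\subset I$. Then there is a continuous function $w:I\times I^2\to\mathbb R$ such that $|w(z,a)|\leq2L\,d(z,a)$ and
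\begin{equation}\label{mult}
\ell(p,z)\leq\bar\ell'(p,a)+w(z,a)(p-z)\quad\mbox{for all }p\in J,\ z\in I,\ a\in I^2.
\end{equation}
\end{enumerate}
\end{lem}

Assume that $\ell\preceq\ell'$ and take $w$ from Lemma \ref{dual} with $J=I$. For $T\subset\{1,\dots,n\}$ and $q\in I^n$, let $Y[T,q]$ be the vector obtained from $Y$ by replacing each $Y_i$, $i\in T$, with ${\bf 1}\{U_i\leq q_i\}$. Here the $U_i$ are independent uniform variables on $[0,1]$, drawn afresh at each use. The tuning parameters are three integers $V\geq1$, $N\geq2$, $t\geq0$ and a number $0<\eta\leq1/(4L)$.

\medskip\noindent\textit{Step 0: partition.} Assign the indices independently and uniformly to $V$ folds. Within each fold, assign them independently and uniformly to $N$ blocks.

\medskip\noindent\textit{Step 1: repeated imputation.} For each $m$ and each fold $T$, start from $q^{(0)}=(1/2,\dots,1/2)$ and compute
$$q^{(j)}=\hat\pi_m\big(Y[T,q^{(j-1)}]\big),\qquad j=1,\dots,t.$$

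\noindent\textit{Step 2: two predictions at each point.} For each $m$ and each block $S$ of the fold $T$, let $Y'=Y[S,q^{(t)}]$. For $i\in S$ and $y\in\{0,1\}$, let $a^m_{i,y}$ be the $i$-th coordinate of $\hat\pi_m$, evaluated at $Y'$ with its $i$-th label set to $y$. Put $a_i^m=(a^m_{i,0},a^m_{i,1})$.

\medskip\noindent\textit{Step 3: combination.} In each block $S$, start from the weights $\omega_m=e^{-\Delta_m}$ and visit the indices in increasing order. At index $i$, let $\Psi(z)=\sum_m\omega_m\,w(z,a_i^m)$ and choose $\tilde\pi_i\in I$ such that
\begin{equation}\label{defend}
\Psi(\tilde\pi_i)(p-\tilde\pi_i)\leq0\quad\mbox{for all }p\in I.
\end{equation}
Then multiply each $\omega_m$ by $1+\eta\,w(\tilde\pi_i,a_i^m)(Y_i-\tilde\pi_i)$.

\medskip
To satisfy \eqref{defend}, take $\tilde\pi_i=\rho$ if $\Psi(\rho)\leq0$. Otherwise take $1-\rho$ if $\Psi(1-\rho)\geq0$, and the smallest zero of the continuous function $\Psi$ in the remaining case. Each estimator is evaluated $2n+Vt$ times, always on $n$ labels. The other computations are maximizations and root searches in one variable.

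\subsection{The achievable oracle inequalities}

\begin{theo}\label{upper}
Let $\ell\preceq\ell'$ be regular losses with constant $L$, and let $\delta,\lambda\in(0,1]$. There is a constant $\kappa$, depending only on $c_1$ and $L$, such that the following holds for every collection of estimators, all weights satisfying \eqref{kraft} and every $f_0$ satisfying \eqref{A1}. Put $\tau=\delta/10$ and $\eta=\tau\rho/(8L^3)$.
\begin{enumerate}
\item[(a)] With $V=\lceil 2L/(\lambda\U^2)\rceil$, $N=\lceil L/(\tau\U^{3/2})\rceil$ and $t=\lceil\log_2n\rceil$,
$$R_\ell(\tilde\pi)\leq\inf_{m\in\M}\Big\{(1+\delta)R^\lambda_{\ell'}(\hat\pi_m)+\frac{\kappa}{\lambda\delta^2}\,\frac{1+\Delta_m}{n}\Big\}.$$
\item[(b)] With $V=1$, $N=\lceil2n^{2/3}/\tau\rceil$ and $t=0$,
$$R_\ell(\tilde\pi)\leq\inf_{m\in\M}\Big\{(1+\delta)R_{\ell'}(\hat\pi_m)+\frac{\kappa}{\delta^2}\,\frac{1+\Delta_m}{n^{1/3}}\Big\}.$$
\end{enumerate}
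\end{theo}

No linearity, smoothness or stability of the estimators is required. The next theorem shows that the condition $\ell\preceq\ell'$ is necessary.

\begin{theo}\label{lower}
Let $\ell$ and $\ell'$ be regular losses with constant $L$ for which $\ell\preceq\ell'$ fails. There exist $\delta,\gamma>0$ with the following property. For all integers $1\leq D\leq n$ there are two estimators $\hat\pi_1,\hat\pi_2$ such that every estimator $\tilde\pi$ satisfies
$$R_\ell(\tilde\pi)\geq(1+\delta)\min_{m=1,2}R_{\ell'}(\hat\pi_m)+\gamma\frac Dn$$
at some $\pi\in I^n$ where $\min_mR_{\ell'}(\hat\pi_m)\leq LD/n$.
\end{theo}

With $D=n$, no vanishing remainder is possible. Together with Theorem \ref{upper}(b), this gives the characterization announced in the introduction. With $D\to\infty$ and $D/n\to0$, the obstruction persists when the oracle is consistent, at any rate slower than $1/n$.

\subsection{The optimal constants}
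By these two theorems, the infimum of the leading constants achievable for a regular loss $\ell$ is
\begin{equation}\label{Cl}
C(\ell)=\sup_P\frac{\E\,\ell(P,\E P)}{\min_{a_0,a_1}\E\,\ell(P,a_B)},
\end{equation}
where $P$ ranges over the nonconstant random variables with values in $I$.

\begin{prop}\label{constants}
\begin{enumerate}
\item[(i)] For every regular loss, $1<C(\ell)<\infty$.
\item[(ii)] For $\ell(p,a)=(p-a)^2$, we have $C(\ell)=1/(4\U)=\cosh^2(c_1/2)$.
\item[(iii)] We have $C(k)=C_\K(c_1)$, and the function $C_\K$ in \eqref{CK} is continuous and nondecreasing on $[0,\infty)$.
\item[(iv)] The loss $k_4(p,a)=k(p,a)+\U^{-2}(p-a)^4$ is regular, and $k\preceq k_4$.
\end{enumerate}
In (ii) and (iii), the supremum is attained when $P$ is uniform on $\{\rho,1-\rho\}$.
\end{prop}

For the Hellinger loss the optimal constant is also given by \eqref{Cl}, but we have not found a closed form.

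\section{Penalized maximum likelihood estimators}\label{S4}

\subsection{Collection of estimators}
Let $\gamma_n(f)=n^{-1}\sum_i\{\log(1+e^{f(x_i)})-Y_if(x_i)\}$. In this section
\begin{equation}\label{mle}
\hat f_m=\arg\min_{f\in\mathcal F_m}\{\gamma_n(f)+\Omega_m(f)\},
\end{equation}
where $\mathcal F_m$ is a nonempty closed convex subset of $[-c_1,c_1]^n$ and $\Omega_m$ is a continuous convex function on $\mathcal F_m$. Both are deterministic. The minimizer exists and is unique.

Taking $\Omega_m=0$ and intersecting a linear space with $[-C_0,C_0]^n$, $C_0\leq c_1$, gives the estimators of Section 3 of Kwemou \textit{et al.} (2015). Their regressograms are also covered, once truncated to $I$. So are the Lasso, ridge, total variation and shape constrained estimators, when computed under the constraint $\|f\|_\infty\leq c_1$. A collection may mix all these types.

\subsection{First bounds on $\hat f_m$}
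For a law $Q$ on $\{0,1\}^n$, let $\KL(Q)$ be its unnormalized Kullback-Leibler divergence with respect to the law of $Y$. The risk of \eqref{mle} changes little when $Y$ is drawn from $Q$ and $\KL(Q)$ is small.

\begin{prop}\label{transport}
Let $\hat f_m$ be given by \eqref{mle}, let $\ell'$ be regular with constant $L$, and put $X_m(y)=n\ell'_n(\pi,\hat\pi_m(y))$. Under \eqref{A1}, for all $\tau\in(0,1)$ and all $Q$,
$$(1-\tau)\max(\E X_m,\E_QX_m)\leq\min(\E X_m,\E_QX_m)+\Gamma\,\KL(Q),\qquad\Gamma=\frac{8L^3}{\tau^4\U^2}.$$
In particular, $R^\lambda_{\ell'}(\hat\pi_m)\leq R_{\ell'}(\hat\pi_m)/(1-\tau)$ for $\lambda=(1-\tau)/\Gamma$.
\end{prop}

\subsection{Adaptive estimation and oracle inequality}
For these estimators the fast remainder holds with respect to the loss of the oracle itself.

\begin{theo}\label{convex}
Let $\ell\preceq\ell'$ be regular losses with constant $L$, and let $\delta\in(0,1]$. Consider estimators of the form \eqref{mle} with weights satisfying \eqref{kraft}. The procedure of Section \ref{procedure} can be tuned, in terms of $c_1,L,\delta,n$ only, so that under \eqref{A1}
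$$R_\ell(\tilde\pi)\leq(1+\delta)\,\E\inf_{m\in\M}\Big\{\ell'_n(\pi,\hat\pi_m)+\frac{\kappa}{\delta^6}\,\frac{1+\Delta_m}{n}\Big\},$$
where $\kappa$ depends only on $c_1$ and $L$.
\end{theo}

The prior bound $c_1$ may be crude. In the next result the leading constant depends only on the actual value of $\|f_0\|_\infty$.

\begin{theo}\label{main}
Let $\delta\in(0,1]$, and consider estimators of the form \eqref{mle} with weights satisfying \eqref{kraft}. There are an estimator $\tilde f$ and a constant $\kappa=\kappa(c_1,\delta)$ such that, under \eqref{A1},
\begin{equation}\label{main1}
\E\K(f_0,\tilde f)\leq(1+\delta)\,C_\K(\|f_0\|_\infty)\,\E\inf_{m\in\M}\Big\{\K(f_0,\hat f_m)+\kappa\frac{1+\Delta_m}n\Big\}
\end{equation}
and
\begin{equation}\label{main2}
\E\K(f_0,\tilde f)\leq(1+\delta)\,\E\inf_{m\in\M}\Big\{\K(f_0,\hat f_m)+\frac1{n\U^2}\sum_{i=1}^n(\hat\pi_{m,i}-\pi_i)^4+\kappa\frac{1+\Delta_m}n\Big\}.
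\end{equation}

Conversely, let $0<c\leq c_1$, $0<C<C_\K(c)$ and $1\leq D\leq n$. Let $\hat f_1=0$. Let $\hat f_2$ be the maximum likelihood estimator over the functions which vanish outside $\{x_1,\dots,x_D\}$ and are bounded by $\log\cosh c$. Then, for some $\gamma=\gamma(c,C)>0$ and every estimator $\tilde f$,
\begin{equation}\label{main3}
\sup_{\|f_0\|_\infty\leq c}\Big\{\E\K(f_0,\tilde f)-C\min_{m=1,2}\E\K(f_0,\hat f_m)\Big\}\geq\gamma\frac Dn .
\end{equation}
\end{theo}

By \eqref{main3}, one estimator attains the optimal constant, up to the factor $1+\delta$, at all levels $c\leq c_1$ at once. Inequality \eqref{main2} shows that the excess over one is due to the points where the oracle makes errors of constant size. Suppose, with $c_1$ fixed, that the expected fourth order term and $(1+\Delta_m)/n$ are negligible compared with the risk of the best estimator. Then, letting $\delta\to0$ slowly, the risk of $\tilde f$ is at most $1+o(1)$ times that risk.

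\subsubsection*{Choice of the weights}
The weights only have to count the estimators. For $M$ estimators take $\Delta_m=\log M$. If there is one model of each dimension $D_m\geq1$, as for regular partitions, take $\Delta_m=2\log(D_m+1)$. The remainder is then of order $\log(D_m+1)/n$, whereas a penalty proportional to the dimension contributes $D_m/n$. For all partitions of $\{1,\dots,n\}$ into intervals, $\Delta_m=D_m\{2+\log(n/D_m)\}$ satisfies \eqref{kraft}.

\begin{remark}
The lower bounds apply to selection rules. In the other direction, for a finite collection let $\hat m$ minimize $\|\hat\pi_m-\tilde\pi\|$, where $\|\cdot\|$ is the Euclidean norm. The triangle inequality gives
$$\|\hat\pi_{\hat m}-\pi\|^2\leq3\min_m\|\hat\pi_m-\pi\|^2+6\|\tilde\pi-\pi\|^2 .$$
For the quadratic loss, the optimal constant for selection rules therefore lies between $\cosh^2(c_1/2)$ and $9\cosh^2(c_1/2)$. We do not determine its exact value. We have also made no attempt to optimize the tuning parameters or the constants in the remainders.
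\end{remark}

\section{Proofs}\label{S5}

\subsection{Notations and technical tools}
We use the Euclidean norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ of $\mathbb R^n$, without normalization. By the inequalities of Pinsker and Jensen, for $p,q\in I$,
\begin{equation}\label{pinsker}
2(q-p)^2\leq k(q,p)\leq\log\Big(1+\frac{(q-p)^2}{\U}\Big)\leq\frac{(q-p)^2}{\U}.
\end{equation}
We also recall the Gibbs variational formula. For a law $\mu$ and a function $g$ on a finite set,
\begin{equation}\label{gibbs}
\log\int e^g\,d\mu=\max_{Q}\Big\{\int g\,dQ-\int\log\frac{dQ}{d\mu}\,dQ\Big\}.
\end{equation}
The two lemmas below are proved in the Appendix. The first measures the cost of imputing a fold.

\begin{lem}\label{change}
Let $T$ be independent of $Y$ and contain each index independently with probability $1/V$. Let $q\in I^n$ be a function of $T$, of $(Y_i)_{i\notin T}$ and of an independent randomization. For all functions $g_i:\{0,1\}^n\to[0,\infty)$,
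$$\E\sum_{i\in T}g_i(Y[T,q])\leq\log\E\exp\Big(\frac1V\sum_{i=1}^n\big(e^{g_i(Y)}-1\big)\Big)+\E\sum_{i\in T}k(q_i,\pi_i).$$
\end{lem}

The second is a form of the transportation inequality of Marton (1996).

\begin{lem}\label{marton}
For every law $Q$ on $\{0,1\}^n$, one can couple $Y$ with $Y'\sim Q$ so that
$$\E\sum_{i=1}^n\Big\{\PP(Y_i\neq Y_i'\mid Y)^2+\PP(Y_i\neq Y_i'\mid Y')^2\Big\}\leq4\,\KL(Q).$$
\end{lem}

\subsection{Proof of Theorem \ref{upper}}
Fix $m$ and put
$$h_i(y)=\ell'(\pi_i,\hat\pi_{m,i}(y)),\qquad X=\sum_{i=1}^nh_i(Y),\qquad A=\E\sum_{i=1}^n\bar\ell'(\pi_i,a_i^m).$$
Let $T$ be the first fold, let $q^{(j)}$ be its iterates in Step 1, and set
$$\bar q=\Big(1-\frac1N\Big)\pi+\frac1Nq^{(t)},\qquad e_j=\E\sum_{i\in T}k(q_i^{(j)},\pi_i),\qquad r=nR^\lambda_{\ell'}(\hat\pi_m).$$
By Jensen's inequality,
\begin{equation}\label{mono}
\log\E e^{sX}\leq sr\quad\mbox{for }0\leq s\leq\lambda .
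\end{equation}
The proof rests on three inequalities. With either tuning,
\begin{equation}\label{R1}
(1-\tau)\,nR_\ell(\tilde\pi)\leq(1+\tau)A+\frac{VN\Delta_m}{\eta},
\end{equation}
\begin{equation}\label{R2}
A\leq(1+\tau)\,V\,\E\sum_{i\in T}h_i(Y[T,\bar q]),
\end{equation}
and, with the tuning of (a),
\begin{equation}\label{R3}
Ve_t\leq\frac{2L}{\U^2}(r+1).
\end{equation}
We first deduce the theorem from them.

For (a), apply Lemma \ref{change} to $\bar q$ and $g_i=\tau h_i/L$. Since $g_i\leq\tau$, we have $e^{g_i}-1\leq(1+\tau)g_i$. By \eqref{pinsker},
$$k(\bar q_i,\pi_i)\leq\frac{(q_i^{(t)}-\pi_i)^2}{\U N^2}\leq\frac{k(q^{(t)}_i,\pi_i)}{2\U N^2}.$$
As $(1+\tau)\tau/(LV)\leq\lambda$, Inequalities \eqref{mono} and \eqref{R3} and the choice of $N$ give
\begin{align*}
V\,\E\sum_{i\in T}h_i(Y[T,\bar q])&\leq(1+\tau)r+\frac{L\,Ve_t}{2\tau\U N^2}\\
&\leq(1+\tau)r+\frac{L^2(r+1)}{\tau\U^3N^2}\leq(1+2\tau)(r+1).
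\end{align*}
Combining this with \eqref{R1} and \eqref{R2}, we get
$$nR_\ell(\tilde\pi)\leq\frac{(1+\tau)^2(1+2\tau)}{1-\tau}(r+1)+\frac{VN\Delta_m}{(1-\tau)\eta}.$$
The function $(1+\tau)^3(1+2\tau)/(1-\tau)$ is convex on $[0,1/10]$, equals $1$ at $0$ and is less than $2$ at $1/10$. It is therefore at most $1+10\tau=1+\delta$. Moreover $VN/\eta$ is at most a constant depending on $c_1$ and $L$, divided by $\lambda\delta^2$. This proves (a).

For (b), we have $T=\{1,\dots,n\}$. Apply Lemma \ref{change} to $\bar q$ and $g_i=\tau h_i/(Ln)$. The variable $Z=\sum_i(e^{g_i(Y)}-1)$ satisfies $Z\leq(1+\tau)\tau X/(Ln)\leq2\tau$, so that $\log\E e^Z\leq(1+2\tau)\E Z$. Also $\sum_ik(\bar q_i,\pi_i)\leq n/(\U N^2)$. Hence
$$\E\sum_{i}h_i(Y[T,\bar q])\leq(1+\tau)(1+2\tau)\,\E X+\frac{Ln^2}{\tau\U N^2},$$
and the last term is at most $Ln^{2/3}/\U$. Now \eqref{R1} and \eqref{R2} give (b), since $N/\eta$ is at most a constant times $n^{2/3}/\delta^2$.

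\medskip\noindent$\bullet$ \textit{Proof of \eqref{R1}.}
Fix a block $S$. Condition on the partition, on all the uniform variables and on the labels outside $S$. Steps 1 and 2 for this block never read a label of $S$, so the pairs $a_i^{m'}$, $i\in S$, $m'\in\M$, are now fixed. Each $\tilde\pi_i$ depends only on the earlier labels of $S$.

Given these earlier labels, the expected increment of $\sum_{m'}\omega_{m'}$ at index $i$ is $\eta\Psi(\tilde\pi_i)(\pi_i-\tilde\pi_i)$. It is nonpositive by \eqref{defend}. All weights stay positive, because $\eta|w|\leq1/2$. By \eqref{kraft}, the final value of $\omega_m$ thus satisfies $\E\omega_m\leq1$, and so $\E\log\omega_m\leq0$.

Write $w_i=w(\tilde\pi_i,a_i^m)$. Using $\log(1+x)\geq x-x^2$ for $|x|\leq1/2$, and summing over the $VN$ blocks, we obtain
$$\E\sum_{i=1}^nw_i(\pi_i-\tilde\pi_i)\leq\eta\,\E\sum_{i=1}^nw_i^2+\frac{VN\Delta_m}{\eta}.$$
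By Lemma \ref{dual} and the regularity of the losses,
$$w_i^2\leq8L^2\Big\{(\pi_i-\tilde\pi_i)^2+\max_y(\pi_i-a^m_{i,y})^2\Big\}\leq\frac{8L^3}{\rho}\big\{\ell(\pi_i,\tilde\pi_i)+\bar\ell'(\pi_i,a_i^m)\big\}.$$
Summing \eqref{mult} with $p=\pi_i$, $z=\tilde\pi_i$ and $a=a_i^m$ then gives
$$nR_\ell(\tilde\pi)\leq A+\tau\{nR_\ell(\tilde\pi)+A\}+VN\Delta_m/\eta,$$
which is \eqref{R1}.

\medskip\noindent$\bullet$ \textit{Proof of \eqref{R2}.}
Let $S$ be the first block of $T$ and let $Y'=Y[S,q^{(t)}]$. Define a pair $a_i$ from $Y'$ as in Step 2, for every $i\in T$. Let $\mathcal G$ be generated by $T$, $(Y_i)_{i\notin T}$ and $q^{(t)}$.

Step 1 uses neither the labels of $T$ nor its division into blocks. Given $\mathcal G$, the pairs $({\bf 1}\{i\in S\},Y_i')$, $i\in T$, are therefore independent, with $\PP(i\in S\mid\mathcal G)=1/N$ and $\E(Y_i'\mid\mathcal G)=\bar q_i$. In particular $Y'$ has the same conditional law as $Y[T,\bar q]$.

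The pair $a_i$ is a function of $(Y_j')_{j\neq i}$. Consequently, for $i\in T$,
$$\E\big[{\bf 1}\{i\in S\}\,\bar\ell'(\pi_i,a_i)\mid\mathcal G\big]=\frac1N\,\E\big[\bar\ell'(\pi_i,a_i)\mid\mathcal G\big]$$
and
\begin{align*}
\E[h_i(Y')\mid\mathcal G]&=\E\big[(1-\bar q_i)\ell'(\pi_i,a_{i,0})+\bar q_i\,\ell'(\pi_i,a_{i,1})\mid\mathcal G\big]\\
&\geq\Big(1-\frac1N\Big)\E\big[\bar\ell'(\pi_i,a_i)\mid\mathcal G\big].
\end{align*}
The contribution of $S$ to $A$ is thus at most $(N-1)^{-1}\E\sum_{i\in T}h_i(Y[T,\bar q])$. By symmetry the $VN$ blocks contribute equally. Since $N\geq2/\tau$, we have $N/(N-1)\leq1+\tau$, and \eqref{R2} follows.

\medskip\noindent$\bullet$ \textit{Proof of \eqref{R3}.}
Apply Lemma \ref{change} to $q^{(j-1)}$ and $g_i(y)=2k(\hat\pi_{m,i}(y),\pi_i)$. Its left-hand side is $2e_j$. With $\chi_i=(\hat\pi_{m,i}-\pi_i)^2/\U\leq1/\U$, Inequality \eqref{pinsker} gives
$$e^{g_i}-1\leq\chi_i(2+\chi_i)\leq\frac{2\chi_i}{\U}\leq\frac{2L}{\U^2}\,h_i .$$
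Since $2L/(\U^2V)\leq\lambda$, we deduce from \eqref{mono} the contraction
$$2e_j\leq\frac{2Lr}{\U^2V}+e_{j-1}.$$
Hence $e_t\leq2Lr/(\U^2V)+2^{-t}e_0$. As $e_0\leq n/(4\U V)$ and $2^{-t}\leq1/n$, this proves \eqref{R3}. \qed

\subsection{Proof of Theorem \ref{lower}}
Choose $P,a_0,a_1$ violating \eqref{cond}, and put
$$z=\E P,\qquad\alpha=\E\,\ell(P,z),\qquad\beta=\E\,\ell'(P,a_B).$$
Choose $\delta>0$ with $(1+\delta)\beta<\alpha$. Let $\hat\pi_1=(z,\dots,z)$. Let $\hat\pi_{2,i}=a_{Y_i}$ for $i\leq D$ and $\hat\pi_{2,i}=z$ for $i>D$. On the set $\Pi=\{\pi\in I^n:\pi_i=z\mbox{ for }i>D\}$, both estimators have risk at most $LD/n$. Given $\tilde\pi$, put
$$s=n\sup_{\pi\in\Pi}\Big\{R_\ell(\tilde\pi)-(1+\delta)\min_mR_{\ell'}(\hat\pi_m)\Big\}.$$
At $\pi=(z,\dots,z)$ the risk of $\hat\pi_1$ is zero. Hence $s\geq0$ and, under this law,
\begin{equation}\label{null}
\E\sum_i(\tilde\pi_i-z)^2\leq Ls .
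\end{equation}

Now draw $\pi\in\Pi$ at random, with $\pi_1,\dots,\pi_D$ independent copies of $P$. The labels are still independent Bernoulli variables with mean $z$, so \eqref{null} remains true. The average risk of $\hat\pi_2$ is $D\beta/n$, and therefore $\E\sum_i\ell(\pi_i,\tilde\pi_i)\leq(1+\delta)D\beta+s$. By the Lipschitz property of $\sqrt\ell$ and Minkowski's inequality,
$$\sqrt{D\alpha}=\Big(\E\sum_i\ell(\pi_i,z)\Big)^{1/2}\leq\sqrt{(1+\delta)D\beta+s}+L\sqrt s .$$
It follows that $s\geq2\gamma D$, where $2\gamma=\big(\sqrt\alpha-\sqrt{(1+\delta)\beta}\big)^2/(L+1)^2$. \qed

\subsection{Proof of Proposition \ref{constants}}
Throughout, $z=\E P$ and $v=\Var P>0$.

\medskip\noindent$\bullet$ \textit{Proof of (i).}
The numerator in \eqref{Cl} is at most $Lv$ and the denominator is at least $\rho v/L$, so $C(\ell)<\infty$.

Suppose that $C(\ell)\leq1$. Let $P$ equal $1-\rho$ with probability $s$ and $\rho$ otherwise, and put $\beta(s)=\min_{a\in I}\E\,\ell(P,a)$. This function is concave and continuous on $[0,1]$, zero at the endpoints and positive in between. For $0<s<1$, the posterior probabilities $s_y=\PP(P=1-\rho\mid B=y)$ satisfy $s_0<s<s_1$ and $\E s_B=s$. Our supposition gives
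$$\beta(s)\leq\E\,\ell(P,z)\leq\min_{a_0,a_1}\E\,\ell(P,a_B)=\E\beta(s_B).$$
By concavity, $\beta$ is affine on $[s_0,s_1]$. It is thus affine near every point of $(0,1)$, hence identically zero. This is a contradiction.

\medskip\noindent$\bullet$ \textit{Proof of (ii).}
Since $\mathrm{Cov}(P,B)=v$ and $\Var B=z(1-z)$,
\begin{equation}\label{mmse}
\min_{a_0,a_1}\E(P-a_B)^2=v-\frac{v^2}{z(1-z)}=v\,\frac{\E[P(1-P)]}{z(1-z)} .
\end{equation}
The ratio in \eqref{Cl} is $z(1-z)/\E[P(1-P)]\leq1/(4\U)$, with equality for $P$ uniform on $\{\rho,1-\rho\}$.

\medskip\noindent$\bullet$ \textit{Proof of (iii).}
Let $B_1,B_2$ be conditionally independent Bernoulli variables with mean $P$, and denote mutual information by $\mathcal I$. Put
$$\mathcal I_1=\mathcal I(P;B_1),\qquad\mathcal I_2=\mathcal I(P;(B_1,B_2)),\qquad\mathcal J=\mathcal I(B_1;B_2)=2\mathcal I_1-\mathcal I_2 .$$
The best $a_0,a_1$ are the posterior means of $P$. Hence
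\begin{equation}\label{info}
\E\,k(P,z)=\mathcal I_1,\qquad\min_{a_0,a_1}\E\,k(P,a_B)=\mathcal I(P;B_2\mid B_1)=\mathcal I_1-\mathcal J .
\end{equation}
We must therefore maximize $\mathcal J/\mathcal I_1$. Let $\theta=2P-1$, $b=1-2\rho$ and
$$\varphi(x)=\log2-H\Big(\frac{1+x}2\Big)=\sum_{j\geq1}\frac{x^{2j}}{2j(2j-1)},$$
so that $\mathcal I_1=\E\varphi(\theta)-\varphi(\E\theta)$.

Put $s=(\E\theta^2)^{1/2}\in(0,b]$ and $\mu=\E\theta/s\in(-1,1)$. Replace $\theta$ by the variable with values $\pm s$ and the same mean. The law of $(B_1,B_2)$ depends only on the first two moments of $\theta$, so $\mathcal J$ is unchanged. Since $\varphi$ is a convex function of $x^2$, $\mathcal I_1$ does not increase. We may thus assume that $\theta=\pm s$.

The event $\{B_1=B_2\}$ is then independent of $\theta$ and has probability $(1+s^2)/2$. On its complement the labels carry no information on $\theta$. On the event itself, $2B_1-1$ has conditional mean $\pm u$, where $u=2s/(1+s^2)\geq s$. Consequently
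$$\frac{\mathcal I_2}{\mathcal I_1}=\frac{1+s^2}{2}\,\frac{\varphi(u)-\varphi(\mu u)}{\varphi(s)-\varphi(\mu s)}.$$
The series defining $\varphi$ has positive coefficients, so $x\mapsto\log\varphi(e^x)$ is convex. This gives $\varphi(\mu u)/\varphi(u)\leq\varphi(\mu s)/\varphi(s)$. The displayed ratio is therefore smallest at $\mu=0$, where $\mathcal I_1=\varphi(s)$ and $\mathcal J=\varphi(s^2)$. We have shown that $\mathcal J/\mathcal I_1\leq\varphi(s^2)/\varphi(s)$.

This bound is nondecreasing in $s$. Indeed $\varphi'=\artanh$ and $\varphi(s^2)\leq s^2\varphi(s)$, so its logarithmic derivative is at least
$$\frac{2\artanh(s^2)-s\artanh s}{s\,\varphi(s)},$$
and
$$s\artanh s=\sum_{j\geq0}\Big(\frac{s^{4j+2}}{4j+1}+\frac{s^{4j+4}}{4j+3}\Big)\leq\sum_{j\geq0}\frac{2s^{4j+2}}{2j+1}=2\artanh(s^2).$$
The maximum is thus reached at $s=b$ and $\mu=0$, and
$$C(k)=\Big(1-\frac{\varphi(b^2)}{\varphi(b)}\Big)^{-1}.$$
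This equals $C_\K(c_1)$, because $(1-b^2)/2=2\rho(1-\rho)$. The expression is continuous and nondecreasing in $b=\tanh(c_1/2)$, and it tends to $1$ as $b\to0$.

\medskip\noindent$\bullet$ \textit{Proof of (iv).}
We have $k_4\geq k$, and $\sqrt{k_4}$ is the Euclidean norm of $(\sqrt k,(p-a)^2/\U)$, which is Lipschitz in $a$. So $k_4$ is regular.

Mutual information is at most the corresponding $\chi^2$ divergence. For two binary variables, this divergence is their squared correlation. By \eqref{mmse}, for all $a_0,a_1$,
$$\mathcal J\leq\Big(\frac v{z(1-z)}\Big)^2\leq\U^{-2}\big(\E(P-a_B)^2\big)^2\leq\U^{-2}\,\E(P-a_B)^4 .$$
We conclude with \eqref{info}. \qed

\subsection{Proof of Proposition \ref{transport}}
We drop the index $m$. The optimality condition in \eqref{mle}, for labels $y$, reads
$$\langle y-\hat\pi(y),f-\hat f(y)\rangle\leq n\Omega(f)-n\Omega(\hat f(y)),\qquad f\in\mathcal F .$$
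Take $f=\hat f(y')$, exchange $y$ and $y'$, and add the two inequalities. The derivative of the logistic function lies in $[\U,1/4]$ on $[-c_1,c_1]$, and therefore
\begin{align*}
4\|\hat\pi(y)-\hat\pi(y')\|^2&\leq\langle\hat\pi(y)-\hat\pi(y'),\hat f(y)-\hat f(y')\rangle\\
&\leq\langle y-y',\hat f(y)-f_0\rangle+\langle y'-y,\hat f(y')-f_0\rangle .
\end{align*}
For the same reason, $\|\hat f(y)-f_0\|^2\leq LX(y)/\U^2$.

Put $\alpha^2=\E X$, $\beta^2=\E_QX$ and $\sigma=\max(\alpha,\beta)$. Integrate the last display under the coupling of Lemma \ref{marton}, conditioning on $Y$ in the first term and on $Y'$ in the second. The Cauchy-Schwarz inequality gives
$$4\,\E\|\hat\pi(Y)-\hat\pi(Y')\|^2\leq\sqrt{4\KL(Q)}\,\frac{\sqrt{2L}\,\sigma}{\U}.$$
By Minkowski's inequality, $(\alpha-\beta)^2\leq L\,\E\|\hat\pi(Y)-\hat\pi(Y')\|^2$. Hence
$$(\alpha-\beta)^4\leq\frac{L^3}{2\U^2}\,\sigma^2\,\KL(Q).$$
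If $|\alpha-\beta|\leq\tau\sigma/2$, then $|\alpha^2-\beta^2|\leq\tau\sigma^2$. Otherwise the last display gives $\sigma^2\leq\Gamma\,\KL(Q)$. The first assertion holds in both cases. The second follows from it, since $nR^\lambda_{\ell'}(\hat\pi)=\max_Q\{\E_QX-\KL(Q)/\lambda\}$ by \eqref{gibbs}. \qed

\subsection{Proof of Theorem \ref{convex}}
Let $\tau=\delta/6$, and take $\Gamma$ and $\lambda$ from Proposition \ref{transport}. Apply Theorem \ref{upper}(a) with $\delta/6$ in place of $\delta$. For every $m$,
\begin{equation}\label{each}
nR_\ell(\tilde\pi)\leq\frac{1+\tau}{1-\tau}\,\E X_m+\kappa_1(1+\Delta_m),
\end{equation}
where $\kappa_1$ is at most $\delta^{-6}$ times a constant depending on $c_1$ and $L$.

Let $m^*=m^*(Y)$ minimize $X_m(Y)+(\Gamma+\kappa_1)(1+\Delta_m)$. It exists by \eqref{kraft}. Put $p_m=\PP(m^*=m)$. When $p_m>0$, the law $Q_m$ of $Y$ given $m^*=m$ satisfies $\KL(Q_m)=\log(1/p_m)$. Proposition \ref{transport} and \eqref{kraft} yield
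$$(1-\tau)\sum_mp_m\,\E X_m\leq\E X_{m^*}+\Gamma\sum_mp_m\log\frac1{p_m}\leq\E\big[X_{m^*}+\Gamma\Delta_{m^*}\big].$$
Averaging \eqref{each} with the weights $p_m$, we find
$$nR_\ell(\tilde\pi)\leq\frac{1+\tau}{(1-\tau)^2}\,\E\big[X_{m^*}+(\Gamma+\kappa_1)(1+\Delta_{m^*})\big].$$
The leading factor is at most $1+6\tau=1+\delta$. \qed

\subsection{Proof of Theorem \ref{main}}
Put $\delta'=\delta/3$. By Proposition \ref{constants}(iii), there are levels $0<c^{(1)}<\dots<c^{(G)}=c_1$, depending only on $c_1$ and $\delta$, such that every $c\in[0,c_1]$ has a level $c^{(j)}\geq c$ with $C_\K(c^{(j)})\leq(1+\delta')C_\K(c)$. For $1\leq j\leq G$, set
$$\ell'_j=C_\K(c^{(j)})\,k,\qquad J_j=[\rho_{c^{(j)}},1-\rho_{c^{(j)}}],$$
and set $\ell_0'=k_4$ and $J_0=I$.

These losses dominate $k$ on $I^2$ and, like $k$, are regular with a common constant $L$ depending only on $c_1$. When $P$ takes its values in $J_j$, so do its posterior means. Proposition \ref{constants} therefore shows that \eqref{cond} holds for $(k,\ell_j')$ and all such $P$. Lemma \ref{dual}(ii) provides functions $w_0,\dots,w_G$.

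Run the procedure with the tuning of Theorem \ref{convex} for $\delta'$, but index the weights of Step 3 by the pairs $(m,j)$. The pair $(m,j)$ uses the predictions $a_i^m$, the function $w_j$ and the initial weight $e^{-\Delta_m}/(G+1)$.

The proof of \eqref{R1} for a given pair uses \eqref{mult} only for that pair and only at the points $p=\pi_i$. For the other pairs, it needs only that their functions are continuous and bounded by $2L$. So, for every $j$ such that $\pi\in J_j^n$, the proof of Theorem \ref{convex} applies to $(k,\ell'_j)$ with $\Delta_m+\log(G+1)$ in place of $\Delta_m$. The choice $j=0$ gives \eqref{main2}. The level associated with $c=\|f_0\|_\infty$ gives \eqref{main1}, since $(1+\delta')^2\leq1+\delta$.

For \eqref{main3}, we may truncate $\tilde f$ to $[-c,c]$. Apply the proof of Theorem \ref{lower} with $c$ in place of $c_1$, with $\ell=k$ and $\ell'=Ck$, and with $P$ uniform on $\{\rho_c,1-\rho_c\}$. Take for $a_0=2\rho_c(1-\rho_c)$ and $a_1=1-a_0$ the posterior means. By Proposition \ref{constants}, this choice violates \eqref{cond}. Here $z=1/2$, and the log-odds of $a_1$ equal
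$$\log\frac{\rho_c^2+(1-\rho_c)^2}{2\rho_c(1-\rho_c)}=\log\cosh c .$$
The two estimators built in that proof are thus $\hat f_1$ and $\hat f_2$. \qed

\section{Appendix}\label{S6}

\subsection{Proof of Lemma \ref{dual}}
For fixed $z$ and $a$, put $F(p)=\ell(p,z)-\bar\ell'(p,a)$. Let $p_-<z<p_+$ with $p_\pm\in J$, where $J=I$ in case (i). Condition \eqref{cond}, applied to the law on $\{p_-,p_+\}$ with mean $z$, reads
\begin{equation}\label{slopes}
\frac{F(p_+)}{p_+-z}\leq\frac{F(p_-)}{p_--z}.
\end{equation}

For (i), take $z$ in the interior of $I$ and $a=(z,z)$. Then $|F(p)|\leq L(p-z)^2$. Letting $p_-\to z$ in \eqref{slopes} gives $F(p_+)\leq0$, and letting $p_+\to z$ gives $F(p_-)\leq0$. Thus $\ell(p,z)\leq\ell'(p,z)$. The case where $z$ is an endpoint of $I$ follows by continuity.

For (ii), define
$$\alpha=\sup_{p\in J,\,p>z}\frac{F(p)}{p-z},\qquad\beta=\inf_{p\in J,\,p<z}\frac{F(p)}{p-z},$$
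with $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$, and
\begin{equation}\label{defw}
w(z,a)=\max(\alpha,0)+\min(\beta,0).
\end{equation}
Since $\ell\leq\ell'$ and $x^2-y^2\leq2x(x-y)$, we have for all $p\in I$
\begin{equation}\label{sizeF}
F(p)\leq\ell'(p,z)-\min_y\ell'(p,a_y)\leq2L\,|p-z|\,d(z,a).
\end{equation}
Hence $\alpha\leq2L\,d(z,a)$ and $\beta\geq-2L\,d(z,a)$, which gives the bound on $|w|$.

By \eqref{slopes}, $\alpha\leq\beta$, and $w$ is the point of $[\alpha,\beta]$ closest to zero. This proves \eqref{mult} for $p\neq z$. For $p=z$ it holds because $F(z)\leq0$.

It remains to check continuity. Let $g(p,z,a)=\max(F(p),0)/(p-z)$ for $p\neq z$, and $g(z,z,a)=0$. This function is continuous where $p\neq z$. At a point with $p=z$ and $d(z,a)>0$, we have $F(z)<0$, so $g$ vanishes in a neighbourhood. At a point with $p=z$ and $d(z,a)=0$, continuity follows from \eqref{sizeF}. Since
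$$w=\max_{p\in J}\max(g,0)+\min_{p\in J}\min(g,0)$$
and $J$ is compact, $w$ is continuous. \qed

\subsection{Proof of Lemma \ref{change}}
Let $\mathcal G$ be generated by $T$, $(Y_i)_{i\notin T}$ and $q$. Given $\mathcal G$, the vectors $Y$ and $Y[T,q]$ agree outside $T$. On $T$ they have independent coordinates, with respective means $\pi_i$ and $q_i$. By \eqref{gibbs},
$$\E\Big[\sum_{i\in T}g_i(Y[T,q])\,\Big|\,\mathcal G\Big]\leq\log\E\Big[\exp\sum_{i\in T}g_i(Y)\,\Big|\,\mathcal G\Big]+\sum_{i\in T}k(q_i,\pi_i).$$
Take expectations and apply Jensen's inequality to the logarithm. We conclude by integrating with respect to $T$:
$$\E\Big[\exp\sum_{i\in T}g_i(Y)\,\Big|\,Y\Big]=\prod_{i=1}^n\Big(1+\frac{e^{g_i(Y)}-1}V\Big)\leq\exp\Big(\frac1V\sum_{i=1}^n\big(e^{g_i(Y)}-1\big)\Big).$$
\qed

\subsection{Proof of Lemma \ref{marton}}
Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$. Put $Y_i={\bf 1}\{U_i\leq\pi_i\}$ and $Y_i'={\bf 1}\{U_i\leq q_i\}$, where $q_i$ is the conditional probability under $Q$ that the $i$-th label is $1$, given that the previous ones are $Y_1',\dots,Y'_{i-1}$. Let $\mu_i$ and $\nu_i$ be the Bernoulli laws with means $\pi_i$ and $q_i$. Then
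\begin{align*}
\PP(Y_i\neq Y_i'\mid Y')&=\Big(1-\frac{\mu_i(Y_i')}{\nu_i(Y_i')}\Big)_+,\\
\PP(Y_i\neq Y_i'\mid Y,U_1,\dots,U_{i-1})&=\Big(1-\frac{\nu_i(Y_i)}{\mu_i(Y_i)}\Big)_+ .
\end{align*}
By Jensen's inequality, the $i$-th term in the lemma has expectation at most
$$\E\sum_{y=0}^1\frac{(\mu_i(y)-\nu_i(y))^2}{\max(\mu_i(y),\nu_i(y))}\leq4\,\E\sum_{y=0}^1\Big(\sqrt{\mu_i(y)}-\sqrt{\nu_i(y)}\Big)^2\leq4\,\E\,k(q_i,\pi_i).$$
Finally, $\sum_i\E\,k(q_i,\pi_i)=\KL(Q)$ by the chain rule. \qed

\end{document}
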